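# The Exact Threshold for Uniform-in-Submodel Linear Representation with Gaussian Noise Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic inequalities of Kuchibhotla (2018) linearize a smooth $M$-estimator simultaneously in all submodels with at most $k$ of $p$ covariates. For Poisson regression with Gaussian covariates they require $L=k\log(ep/k)=o(\sqrt n)$. We determine how far this can be relaxed. Let the covariates be independent standard normals, independent of the responses, with $p/k\to\infty$ and $\log n\ll L\ll n$. For generalized linear losses with a convex mean function, we find the largest remainder over all submodels to first order. In Poisson regression, and in Cox regression with risk sets of order $n$, suppose there are $d\asymp n$ events and $2L/(\sqrt d\log n)\to\theta$. Then the uniform linear representation holds if and only if $\theta\le1$. If also $1<\theta<\infty$, $k\to\infty$ and $\log p\gg\log^2n$, then equal-width post-selection intervals calibrated by the linear term have simultaneous coverage tending to zero. They are too short by exactly the factor $(\theta+1/\theta)/2$. A refined deterministic inequality attains the order $\sqrt n\log n$ for misspecified Poisson submodels with sub-Gaussian covariates, under bounds on the target means, scores and Hessians.

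## 1 Introduction

Inference after variable selection requires an understanding of many estimators at once. Given observations $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, and a convex loss $\ell$, each submodel $M\subseteq\{1,\dots,p\}$ has an estimator
$$
\hat\beta_M\in\operatorname*{arg\,min}_{\beta\in\mathbb R^{|M|}}F_M(\beta),\qquad F_M(\beta):=\sum_{i=1}^n\ell(X_i(M)^\top\beta,Y_i),
$$
and a target $\beta_M$. The usual first step is to replace $\hat\beta_M-\beta_M$ by the Newton step
$$
\Delta_M:=-[\nabla^2F_M(\beta_M)]^{-1}\nabla F_M(\beta_M).
$$
Let $\mathcal M$ be the collection of nonempty submodels of size at most $k$. Put $L:=k\log(ep/k)$, so that $|\mathcal M|\le e^L$. We call the estimators *uniformly linear* if
$$
\max_{M\in\mathcal M}\|\hat\beta_M-\beta_M-\Delta_M\|=o_p\Big(\max_{M\in\mathcal M}\|\Delta_M\|\Big).\tag{1}
$$
Here $\|\cdot\|$ is the Euclidean or operator norm. Property (1) is weaker than a small relative error in every model, so its failure rules out both.

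### 1.1 The need for a Lower Bound

Corollary 7.4 of Kuchibhotla (2018) bounds these remainders deterministically. It asks that $\ell''$ change by a small factor over a distance of order $\max_i\|X_i(M)\|\,\|\Delta_M\|$. For Gaussian covariates, the worst model makes this distance of order $L/\sqrt n$. The bound therefore gives (1) when $L=o(\sqrt n)$.

This condition looks wasteful, because it applies the Cauchy–Schwarz inequality to the worst observation. Least squares needs no such condition (Kuchibhotla et al., 2018). For a single logistic or Poisson model, optimal risk bounds are known in nearly proportional dimension (Chardon et al., 2024; Lerasle and Roche, 2026). One might therefore expect $L=o(n)$ to suffice.

It does not, even when the covariates are independent Gaussian noise. In that setting, under assumptions (A1)–(A4) below, we prove the following.

* The Poisson and Cox losses allow exactly one more factor of $\log n$. With $d$ events, the threshold is $L\sim\frac12\sqrt d\log n$.
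* Over the whole class of losses, the order $\sqrt n$ cannot be improved at all.
* Above the threshold, when $k\to\infty$ and $\log p\gg\log^2n$, the remainder destroys the coverage of equal-width intervals calibrated by the linear term.

Any theorem for general designs that includes this setting is subject to the same limits.

### 1.2 Why should we expect a Threshold?

Here is a heuristic for Poisson regression with unit mean. A search over $e^L$ models can find one in which the covariates of a single subject are parallel to the score. If these two vectors have standardized lengths $a\sqrt{2L}$ and $b\sqrt{2L}$, the search can achieve any $a^2+b^2\le1$. The Newton step then gives that subject the linear predictor $2abL/\sqrt n$, which can be as large as $L/\sqrt n$.

The subject starts to affect the fit when its fitted mean is comparable to $\sqrt n$, the length of the whole residual vector. This happens at $\exp(L/\sqrt n)\approx\sqrt n$. The proofs make this precise, and show that no group of subjects has a larger effect than a single one.

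### 1.3 Organization

Section 2 gives a deterministic inequality that tolerates a large Hessian ratio at a few observations. Section 3 gives the exact size of the remainder and compares it with earlier work. Section 4 treats the Cox model, and Section 5 treats confidence intervals. Section 6 concludes. All proofs are in the appendices.

## 2 The Basic Inequality

Consider one model, and translate its target to the origin. Let $F(\beta)=\sum_{i=1}^n\ell_i(x_i^\top\beta)$, where each $\ell_i$ is convex and twice continuously differentiable, with $\ell_i''(0)>0$. Assume that $Q:=\nabla^2F(0)$ is invertible. Write $\Delta:=-Q^{-1}\nabla F(0)$ and $\|v\|_Q^2:=v^\top Qv$.

Define the secant slopes $s_i(t):=\{\ell_i'(t)-\ell_i'(0)\}/t$, with $s_i(0):=\ell_i''(0)$, and set
$$
\omega(u):=\max_i\sup_{|t|\le u}\Big|\frac{s_i(t)}{s_i(0)}-1\Big|,\qquad
\Gamma(u):=\max_i\sup_{|t|\le u}s_i(t),\qquad
\kappa_m:=\max_{|S|\le m}\Big\|\sum_{i\in S}Q^{-1/2}x_ix_i^\top Q^{-1/2}\Big\|.
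$$

**Theorem 2.1.** *Let $1\le m\le n$, $r:=2\|\Delta\|_Q$ and $\varepsilon:=r\sqrt{\kappa_m/m}$. If $\omega(\varepsilon)+\kappa_m\Gamma(0)<1/2$, then $F$ has a minimizer. Every minimizer $\hat\beta$ satisfies $\|\hat\beta\|_Q\le r$ and*
$$
\|\hat\beta-\Delta\|_Q\le\big\{\omega(\varepsilon)+\kappa_m\Gamma(r\sqrt{\kappa_1})\big\}\,r.
$$

**Remark 2.1** (Relation to the Ratio Condition). For $m=1$, the term $\omega(\varepsilon)$ plays the role of the Hessian ratio in Kuchibhotla (2018), in the local norm used by Bach (2010). For larger $m$, the ratio need only be near one over a distance that is shorter by the factor $\sqrt m$. At the exceptional observations the slope may be as large as $o(1/\kappa_m)$. ⋄

We apply the theorem in model $M$ to $\ell_i(t)=\ell(X_i(M)^\top\beta_M+t,Y_i)$, and write $Q_M,\omega_M,\Gamma_M$ for the resulting quantities. No submodel is assumed to be correct.

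**Corollary 2.1.** *Let $\log n=o(L)$ and $L=o(n)$. Let $X_1,\dots,X_n$ be independent, with $\mathbb E\exp\{(v^\top X_i)^2/K\}\le2$ for all unit vectors $v$. Suppose that, with probability tending to one, all $M\in\mathcal M$ satisfy*
$$
Q_M\succeq nI/K,\qquad\|\nabla F_M(\beta_M)\|\le K\sqrt{nL},\qquad\omega_M\le\bar\omega,\qquad\Gamma_M\le\bar\Gamma,
$$
*where $\bar\omega,\bar\Gamma$ are fixed, finite and nondecreasing, and $\bar\omega(0+)=0$. Then, with probability tending to one, all $M\in\mathcal M$ satisfy*
$$
\|\hat\beta_M-\beta_M-\Delta_M\|_{Q_M}\le\Big\{o(1)+\frac{K'L}{n}\,\bar\Gamma\Big(\frac{K'L}{\sqrt n}\Big)\Big\}\|\Delta_M\|_{Q_M},
$$
*where $K'$ depends only on $K$.*

For logistic and Poisson regression we may take $\bar\omega(u)=e^u-1$. In the logistic case $\bar\Gamma\equiv1/4$, so the factor in braces vanishes whenever $L=o(n)$. In the Poisson case, if all $X_i(M)^\top\beta_M\le K$, we may take $\bar\Gamma(u)=e^{K+u}$. The factor then vanishes for $L\le c\sqrt n\log n$ with $c<1/(2K')$. The next section shows that this order is the best possible.

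## 3 The Exact Remainder for Smooth Convex Loss Functions

Let $X$ be the $n\times p$ design matrix and $X_M$ its columns in $M$. We consider
$$
F_M(\beta)=\sum_{i=1}^n\Big\{g_it_i+w_i\int_0^{t_i}\mu(u)\,du\Big\},\qquad t=X_M\beta.\tag{2}
$$
Up to a constant, the canonical loss $\psi(t)-Y_it$ has this form, with $g_i=\psi'(0)-Y_i$, $w_i=\psi''(0)$ and $\mu=\{\psi'-\psi'(0)\}/\psi''(0)$. Poisson regression with exposures $w_i$ has $g_i=w_i-Y_i$ and $\mu(t)=e^t-1$.

The responses will be independent of $X$. We condition on them and treat $g,w\in\mathbb R^n$ as nonrandom. Put
$$
G:=\|g\|,\qquad N:=\sum_iw_i,\qquad W:=\max_iw_i .
$$

* **(A1)** The entries of $X$ are independent $N(0,1)$. Also $p/k\to\infty$, $\log n=o(L)$ and $L=o(n)$.
* **(A2)** We have $w_i\ge0$, $W=O(1)$, $N\asymp n$ and $G^2\asymp n$. Also $\max_{|S|\le l}\sum_{i\in S}g_i^2=o(n)$ whenever $l=o(n)$.
* **(A3)** The fixed function $\mu$ is continuously differentiable, nondecreasing, and convex on $[0,\infty)$. It satisfies $\mu(0)=0$, $\mu'(0)=1$ and $\sup_{t<0}\mu(t)/t<\infty$.

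For canonical losses and nondegenerate iid responses with finite variance, (A2) holds almost surely by the strong law. The results then hold unconditionally as well. By Jensen's inequality, every target is $\beta_M=0$.

Define the scales
$$
r_n:=\frac{G\sqrt{2L}}{N},\qquad h_n:=\frac{2LG}{N}.
$$
Call a pair $(a,x)$ *feasible* if $0<a\le1$, $0\le x\le\sqrt{1-a^2}$ and
$$
aW\,\mu\Big(h_na\big(\sqrt{1-a^2}-x\big)\Big)\ge xG.\tag{3}
$$
Let $\rho_n\in[0,1]$ be the supremum of $x$ over feasible pairs.

**Theorem 3.1.** *Under (A1)–(A3), with probability tending to one every $F_M$, $M\in\mathcal M$, has a minimizer. For any choice of minimizers,*
$$
\max_{M\in\mathcal M}\frac{\|\Delta_M\|}{r_n}=1+o_p(1),\qquad
\max_{M\in\mathcal M}\frac{\|\hat\beta_M-\Delta_M\|}{r_n}=\rho_n+o_p(1).
$$

**Corollary 3.1.** *Under (A1)–(A3), uniform linearity (1) holds if and only if $\mu(ch_n/2)=o(\sqrt n)$ for every $c\in(0,1)$.*

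**Corollary 3.2.** *Assume (A1) and (A2). Let $\mu(t)=e^t-1$ and $h_n/\log n\to\theta\in[0,\infty]$. Then*
$$
\rho_n\to\rho(\theta):=\sup_{0<a\le1}\Big(\sqrt{1-a^2}-\frac1{2\theta a}\Big)_+ .
$$
*In particular, $\rho(\theta)=0$ if and only if $\theta\le1$, and $\rho(\infty)=1$.*

**Example 3.1** (Thresholds). Recall that $h_n\asymp L/\sqrt n$.

1. *Poisson regression.* Let the $Y_i$ be iid Poisson with mean one, let $w_i=1$, and let $p=n$. If $k\sim c\sqrt n$, then $\theta=c$, so the threshold is $k\sim\sqrt n$. At $k\sim2\sqrt n$, the largest remainder is asymptotically $\rho(2)\approx0.38$ times the largest leading term.
2. *Polynomial growth.* If $\mu(t)\asymp t^\gamma$ as $t\to\infty$, with $\gamma\ge1$, then (1) holds if and only if $L=o(n^{1/2+1/(2\gamma)})$. Every exponent in $(1/2,1]$ occurs.
3. *All losses.* If $L=O(\sqrt n)$, then (1) holds for every $\mu$ satisfying (A3). If $L/\sqrt n\to\infty$, some such $\mu$ grows fast enough that $\mu(h_n/4)\ge\sqrt n$ for all large $n$, and (1) fails.

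**Remark 3.1** (The Role of Selection). In the first example, any one model of size $k\sim2\sqrt n$ that is fixed in advance has a negligible relative remainder. To see this, apply Corollary 2.1 to its columns alone, so that $p=L=k$. The squared score norm is $G^2$ times a $\chi^2_k$ variable. The Hessian bound is Lemma B.1(i), whose proof does not use $p/k\to\infty$. The failure is therefore caused by the search over models. ⋄

**Remark 3.2** (Higher Order Expansions). Let $\tilde\mu(t)=e^t-1$ for $t\le1$ and $\tilde\mu(t)=et-1$ for $t>1$. By Corollary 3.1, the corresponding estimators $\tilde\beta_M$ are uniformly linear throughout (A1). Their objective functions agree with the Poisson ones near every target. Hence a rule that uses only derivatives at the target, of any orders, gives the same approximation $T_M$ for both losses. The triangle inequality gives
$$
\max_M\|\hat\beta_M-T_M\|+\max_M\|\tilde\beta_M-T_M\|\ge\{\rho(\theta)-o_p(1)\}\,r_n.
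$$
For $\theta>1$, no such rule is accurate for both. ⋄

### 3.1 Comparison with results in the literature

The closest results we know are sufficient conditions. For Gaussian designs, Lee et al. (2025, equation (4.6)) control the submodel estimators and their Hessians uniformly when $k\log p=o(n^{1/2})$ for Poisson regression, and when $k\log p=o(n^{2/3})$ for logistic regression. Li and Lu (2026, Proposition 4) obtain uniform curvature bounds for sub-Gaussian designs under conditions that include $k\log p=o(\sqrt n)$. Both papers allow unbounded Poisson means, which Corollary 2.1 does not. Neither of these statements passes the order $\sqrt n$ or gives a converse.

Fan and Zhou (2016) also study covariates independent of the response. They obtain a different and finer kind of conclusion, the limiting law of the largest likelihood ratio, when $k\log(pn)=o(n^{1/7})$. Expansions for a single model of growing dimension go back to Portnoy (1988); see also Spokoiny (2012).

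Two ingredients of our proofs are borrowed. Localizing an estimator by a one-sided curvature bound is the approach of Chardon et al. (2024) and Lerasle and Roche (2026). Splitting a vector of linear predictors into a few large coordinates and a flat part is familiar from random matrix theory; see Adamczak et al. (2010). We have not found formula (3) or the thresholds it implies in earlier work.

## 4 The Exact Remainder for Cox Proportional Hazards Model

Suppose there are $d$ events, and that event $\nu$ has risk set $R_\nu\subseteq\{1,\dots,n\}$. Let $y_i$ be the number of events of subject $i$. As before, these data are independent of $X$ and are treated as fixed. The negative log partial likelihood is
$$
F_M(\beta)=\sum_{\nu=1}^d\log\sum_{i\in R_\nu}e^{t_i}-\sum_{i=1}^ny_it_i,\qquad t=X_M\beta.\tag{4}
$$
Again $\beta_M=0$. Set
$$
w_i:=\sum_{\nu:\,i\in R_\nu}|R_\nu|^{-1},\qquad g_i:=w_i-y_i,
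$$
and define $G,N,W,r_n,h_n$ as before. Note that $N=d$.

* **(A4)** We have $d\asymp n$ and $\min_\nu|R_\nu|\asymp n$.

The second requirement holds when a positive fraction of the subjects is still at risk at the end of the study.

**Theorem 4.1.** *Assume (A1), (A2) and (A4), and let $h_n/\log n\to\theta\in[0,\infty]$. With probability tending to one, (4) has a minimizer for every $M\in\mathcal M$. For any choice of minimizers,*
$$
\max_{M\in\mathcal M}\frac{\|\Delta_M\|}{r_n}\xrightarrow{p}1,\qquad
\max_{M\in\mathcal M}\frac{\|\hat\beta_M-\Delta_M\|}{r_n}\xrightarrow{p}\rho(\theta).
$$
*For right-censored survival data without tied event times, (A2) follows from (A4), and $h_n\sim2L/\sqrt d$.*

**Remark 4.1** (Poisson Regression with an Intercept). Profiling out the intercept gives (4), up to a constant, with $y_i=Y_i$, $d=\sum_iY_i$ and every risk set equal to the whole sample. For iid Poisson responses with a fixed positive mean, (A2) and (A4) hold almost surely, and $G^2\sim d$. So the slopes have the same threshold, $L\sim\frac12\sqrt d\log n$. ⋄

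## 5 Application to Post-selection Inference

The intervals of Berk et al. (2013) protect against arbitrary selection by covering every coefficient in every model. Bachoc et al. (2020) extend them to asymptotically linear estimators. Kuchibhotla (2018, Section 7.3) proposes to use the uniform linear representation for the same purpose. We now compute the effect of the remainder on individual coefficients. Define
$$
\chi(\theta):=\begin{cases}1,&\theta\le1,\\[2pt] \tfrac12(\theta+1/\theta),&\theta>1.\end{cases}
$$

**Theorem 5.1.** *Consider the setting of Corollary 3.2 or Theorem 4.1, with $0<\theta<\infty$. Suppose also that $k\to\infty$ and $\log^2n=o(\log p)$. Then*
$$
\max_{M\in\mathcal M}\frac{N\|\Delta_M\|_\infty}{G\sqrt{2\log p}}\xrightarrow{p}1,\qquad
\max_{M\in\mathcal M}\frac{N\|\hat\beta_M\|_\infty}{G\sqrt{2\log p}}\xrightarrow{p}\chi(\theta).
$$

The first limit reflects a known fact: nearly orthogonal designs have nearly the orthogonal post-selection constant (Bachoc et al., 2018). The second shows that the estimators themselves do not share this property. For an admissible regime with $G^2\sim N\sim n$, take $\log p\sim n^{1/4}$ and $k\sim\frac\theta2n^{1/4}\log n$.

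**Corollary 5.1.** *In the setting of Theorem 5.1, fix $\alpha\in(0,1)$ and $c>0$. Let $\tau_n$ be the $(1-\alpha)$-quantile of $\max_{M\in\mathcal M}\|\Delta_M\|_\infty$. The simultaneous coverage of the intervals*
$$
\hat\beta_M(j)\pm c\,\tau_n,\qquad j\in M\in\mathcal M,
$$
*tends to one if $c>\chi(\theta)$, and to zero if $c<\chi(\theta)$.*

For $\theta>1$, the nominal intervals ($c=1$) therefore fail with probability tending to one in the model that contains the largest fitted coefficient. The quantile $\tau_n$ is exact, so a better Gaussian approximation to the linear term would not help.

## 6 Conclusions and Future Work

With Gaussian noise covariates, the order $L\asymp\sqrt n$ implicit in the Hessian ratio condition is optimal over the class of smooth convex losses. For a loss satisfying (A3), the possible gain is governed by the point at which its mean function reaches $\sqrt n$. For Poisson regression, and for Cox regression under (A4), the gain is one logarithm, with a sharp constant.

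The constants use Gaussian tails and the absence of signal. We have not determined them for bounded or correlated covariates, or for small risk sets. Our lower bounds concern protection against all selection rules, and make no claim about a particular rule such as the lasso. We also leave open whether studentizing by fitted residuals restores coverage above the threshold.

## References

Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Stat.* 12.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* 48.

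Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Fan, J. and Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* 17. arXiv:1512.01617.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv preprint, September 2018.

Kuchibhotla, A. K., Brown, L., Buja, A., George, E. and Zhao, L. (2018). Uniform-in-submodel bounds for linear regression in a model free framework. arXiv:1802.05801.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

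Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* 40.

## Appendix A: Proofs of Results in Section 2

### A.1 Proof of Theorem 2.1

If $\Delta=0$, the origin is the unique minimizer. Assume $\Delta\ne0$. For $\|\beta\|_Q\le r$, put $t_i=x_i^\top\beta$ and let $S$ index the $m$ largest $|t_i|$. Since $\sum_{i\in S}t_i^2\le\kappa_mr^2$, we have $|t_i|\le\varepsilon$ outside $S$. Also $|t_i|\le r\sqrt{\kappa_1}$ for all $i$. Now
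$$
\nabla F(\beta)=Q(\beta-\Delta)+E\beta,\qquad E:=\sum_i\{s_i(t_i)-s_i(0)\}x_ix_i^\top .
$$
Split the sum into $S$ and its complement. Since $s_i\ge0$ and $\sum_{i\in S}x_ix_i^\top\preceq\kappa_mQ$,
$$
-\{\omega(\varepsilon)+\kappa_m\Gamma(0)\}Q\preceq E\preceq\{\omega(\varepsilon)+\kappa_m\Gamma(r\sqrt{\kappa_1})\}Q.\tag{5}
$$
On the boundary $\|\beta\|_Q=r$, this gives $\beta^\top\nabla F(\beta)>r^2/2-r\|\Delta\|_Q=0$. By convexity, $F$ has a minimizer and all minimizers lie in the ball. At a minimizer, $\hat\beta-\Delta=-Q^{-1}E\hat\beta$. The claim follows because (5) bounds $\|Q^{-1/2}EQ^{-1/2}\|$. ∎

### A.2 Proof of Corollary 2.1

From now on, $X_{S,M}$ denotes the submatrix with rows $S$ and columns $M$, and
$$
m:=\big\lceil L\sqrt{L/n}\,\big\rceil .
$$
Since $n/m\le(n/L)^{3/2}$, the conditions $\log n=o(L)$ and $L=o(n)$ give
$$
m\log\frac{en}m\le\log(en)+L\sqrt{L/n}\,\log\{e(n/L)^{3/2}\}=o(L),\qquad\frac{L^2}{nm}\le\sqrt{L/n}=o(1).\tag{6}
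$$

For a unit vector $v$ and $|S|=m$, Markov's inequality gives
$$
\mathbb P\Big\{\sum_{i\in S}(v^\top X_i)^2>4KL\Big\}\le2^me^{-4L}.
$$
Take a union bound over $S$, over $M$, and over a $1/2$-net of size at most $5^k$ on the unit sphere of each model. By (6) and $k\le L$, with probability tending to one all these submatrices satisfy $\|X_{S,M}\|^2\le16KL$.

Hence $\kappa_1\le\kappa_m\le16K^2L/n$ and $r\le2K^{3/2}\sqrt L$ in every model. By (6), $\varepsilon=o(1)$ uniformly, and $r\sqrt{\kappa_1}\le8K^{5/2}L/\sqrt n$. Apply Theorem 2.1. ∎

## Appendix B: Proofs of Results in Section 3

Bounds written with $\lesssim$, $O$ or $o$ hold on an event of probability tending to one. They are uniform in all models, parameters and indices under discussion. For a vector they refer to its norm. Products of vectors, and $\mu(t)$, are taken coordinatewise.

Let $X^{(j)}$ be column $j$ of $X$, and put
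$$
D:=\operatorname{diag}(w),\qquad B_M:=-\frac{X_M^\top g}{G\sqrt{2L}}.
$$
Relabel the subjects so that $w_1=W$. We use repeatedly that $W\asymp1$, $r_n\asymp\sqrt{L/n}$, $h_n=\sqrt{2L}\,r_n$ and $Gh_n=Nr_n^2$.

We need three standard facts. The first two are in Davidson and Szarek (2001), and the third is Lemma 1 of Laurent and Massart (2000).

* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$.
* An $l\times k$ standard Gaussian matrix has expected operator norm at most $\sqrt l+\sqrt k$.
* For independent standard normals $\xi_i$, we have $|\sum_iw_i(\xi_i^2-1)|\le2\|w\|\sqrt x+2Wx$ with probability at least $1-2e^{-x}$.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Under (A1) and (A2), with probability tending to one, every $M\in\mathcal M$ satisfies:*

(i) $\|X_M^\top DX_M-NI\|\lesssim\sqrt{nL}$.

(ii) $\|X_{S,M}\|^2\lesssim L+|S|\log(en/|S|)$ *for all nonempty $S$. In particular, $\|X_M\|\lesssim\sqrt n$.*

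(iii) $\|X_M^\top u\|^2/(2L)+\|B_M\|^2\le1+o(1)$ *for all unit vectors $u$ with at most $m$ nonzero entries.*

*Proof.* For (i), apply the third fact with $x=4L$ on a $1/4$-net, of size at most $9^k$, of the unit sphere of each model. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.

For (ii), apply the first two facts with $x=2L+l\log(en/l)$ to the sets of size $l$. The total failure probability is at most $ne^{-L}\to0$.

For (iii), fix $|S|=m$. Write $g_S$ for $g$ with its entries outside $S$ set to zero, and let $\tilde g_S:=(g-g_S)/\|g-g_S\|$. The function
$$
\Phi:=\big(\|X_{S,M}\|^2+\|X_M^\top\tilde g_S\|^2\big)^{1/2}
$$
is a seminorm of $X$. Its two terms involve disjoint rows, so it is bounded by the Frobenius norm and is 1-Lipschitz. Its mean is at most $\sqrt m+2\sqrt k=o(\sqrt L)$. A union bound with $x=L+m\log(en/m)+\sqrt L$, together with (6), gives $\Phi^2\le(2+o(1))L$ for all $S$ and $M$. Finally,
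$$
\|X_M^\top g\|/G\le\|X_M^\top\tilde g_S\|+\Phi\,\|g_S\|/G,
$$
and $\|g_S\|=o(G)$ by (A2). ∎

The next lemma constructs models that attain equality in (iii). Let $\tilde g:=\tilde g_{\{1\}}$. The pairs
$$
Z_j:=\big(X_{1j},\,-\langle X^{(j)},\tilde g\rangle\big),\qquad1\le j\le p,
$$
are independent standard bivariate normal vectors.

**Lemma B.2.** *Assume (A1) and (A2). Fix $a\in(0,1)$, and put $b:=\sqrt{1-a^2}$ and $\mathbf v:=k^{-1/2}(1,\dots,1)^\top$. With probability tending to one there is a model $M$ of size $k$, determined by $Z_1,\dots,Z_p$, such that*
$$
X_1(M)=\sqrt{2L}\,\{a\mathbf v+o(1)\},\qquad B_M=b\mathbf v+o(1).\tag{7}
$$

*Proof.* Let $\lambda:=\sqrt{2\log(p/k)}\to\infty$. The disc of radius one centered at $(\lambda-\sqrt\lambda)(a,b)$ has Gaussian measure at least
$$
\tfrac12\exp\{-(\lambda-\sqrt\lambda+1)^2/2\}=\frac kp\exp\{\lambda^{3/2}-O(\lambda)\}.
$$
By Chebyshev's inequality, it contains at least $k$ of the $Z_j$ with probability tending to one. Let $M$ consist of the first $k$ such indices.

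Since $\lambda\sqrt k\sim\sqrt{2L}$, (7) holds with $\tilde g$ in place of $g/G$. The difference $g/G-\tilde g$ is a combination of $\tilde g$ and the first basis vector $\mathbf e_1$. Its coefficients are $o(1)$ because $g_1=o(G)$. This proves (7). ∎

To treat (2) and (4) together, we isolate the property of the objective functions that the proof uses.

* **(P)** Each $F_M$ is convex, $\nabla F_M(0)=X_M^\top g$, and $\|\nabla^2F_M(0)-X_M^\top DX_M\|\lesssim L$. Whenever $\|\beta\|\le2r_n$ and $F_M(\beta)\le F_M(0)$, there is a vector $w'\ge0$ with $\|w'-w\|_\infty\lesssim L/n$ such that
$$
\nabla F_M(\beta)=X_M^\top\{g+(w'-w)+w'\mu(t)\},\qquad t=X_M\beta .
$$

For (2), property (P) holds with $w'=w$. By (P) and Lemma B.1,
$$
N\Delta_M=-X_M^\top g+O(L),\qquad\Delta_M=r_n\{B_M+o(1)\}.\tag{8}
$$

Given $\beta$ as in (P), let $S$ index the $m$ largest $|t_i|$, and define
$$
f_i:=w_i'\,\mu(t_i)\,\mathbf 1\{i\in S,\ t_i>0\}.
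$$
The vector $f$ is nonnegative and has at most $m$ nonzero entries. Also $f_it_i\ge0$ for every $i$.

**Lemma B.3.** *Under (A1)–(A3) and (P), with probability tending to one every $F_M$ has a minimizer. Every minimizer satisfies $\|\hat\beta_M\|\le2r_n$, $\max_{i\notin S}|t_i|=o(1)$ and*
$$
\hat\beta_M=r_nB_M-X_M^\top f/N+o(r_n),\tag{9}
$$
*where $t$, $S$ and $f$ are evaluated at $\hat\beta_M$.*

*Proof.* Take any $\beta$ as in (P). Lemma B.1(ii) and (6) give $\|t\|\lesssim\sqrt L$ and $\|t_S\|^2\lesssim L^2/n$. Hence $\max_{i\notin S}t_i^2\lesssim L^2/(nm)=o(1)$.

Consider the vector $w'\mu(t)-Dt-f$. Outside $S$ its entries are $o(1)|t_i|$, since $\mu'(0)=1$. On $S$ they are $O(|t_i|)$, by the definition of $f$ and the bound on $\mu$ over the negative axis. Its norm is therefore $o(\sqrt L)$. Also $\|w'-w\|\lesssim L/\sqrt n=o(\sqrt L)$. Using $\|X_M\|\lesssim\sqrt n$ and Lemma B.1(i), we obtain
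$$
\nabla F_M(\beta)=N(\beta-r_nB_M)+X_M^\top f+o(Nr_n).\tag{10}
$$

If $\|\beta\|=2r_n$, then $f^\top t\ge0$ and $\|B_M\|\le1+o(1)$ give
$$
\beta^\top\nabla F_M(\beta)\ge(2-o(1))Nr_n^2>0 .
$$
Any minimizer over the closed ball has $F_M(\beta)\le F_M(0)$, so it must be interior. By convexity it is a global minimizer, and no global minimizer lies outside the ball. Setting (10) to zero gives (9). ∎

### B.2 Proof of Theorem 3.1

We use only (A1)–(A3) and (P). The first assertion follows from (8), Lemma B.1(iii), and Lemma B.2 with $a$ arbitrarily small.

*Upper bound.* Fix $M$ and a minimizer. If $f=0$, the remainder is $o(r_n)$ by (8) and (9). Otherwise define
$$
u:=\frac f{\|f\|},\qquad\phi:=\frac{\|f\|}G,\qquad A:=\frac{X_M^\top u}{\sqrt{2L}},\qquad a:=\|A\|,\qquad x:=\phi a .
$$
Then (8), (9) and Lemma B.1(iii) give
$$
\hat\beta_M=r_n\{B_M-\phi A+o(1)\},\qquad\frac{\|\hat\beta_M-\Delta_M\|}{r_n}=x+o(1),\qquad a^2+\|B_M\|^2\le1+o(1).\tag{11}
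$$

Let $W':=\max_iw_i'=W(1+o(1))$. On $[0,\infty)$, the inverse $\mu^{-1}$ is increasing and concave, and it vanishes at zero. Thus, whenever $f_i>0$,
$$
t_i\ge\mu^{-1}(u_i\|f\|/W')\ge u_i\,\mu^{-1}(\|f\|/W').
$$
Multiply by $u_i$ and sum over $i$. Since $u^\top t=\sqrt{2L}\,A^\top\hat\beta_M$, we get
$$
0<\mu^{-1}(\phi G/W')\le u^\top t\le h_na\{\|B_M\|-\phi a+o(1)\}.\tag{12}
$$
This is the step that reduces any group of subjects to a single one.

In particular, $a>0$ and $x\le\|B_M\|+o(1)$. If $a>1$, then (11) gives $x=o(1)$. If $a\le1$, then (11) and (12) give a deterministic sequence $\delta_n\to0$ such that
$$
aW'\mu\Big(h_na\big(\sqrt{1-a^2}-x+\delta_n\big)\Big)\ge xG>0 .
$$
Put $x':=\min\{x-\delta_n,\ xW/W'\}=x-o(1)$. Either $x'\le0$ or $(a,x')$ is feasible. In all cases $x\le\rho_n+o(1)$.

*Lower bound.* By passing to subsequences, we may assume that $\rho_n\to\rho>0$ and that there are feasible pairs $(a_n,x_n)\to(a_0,\rho)$. Then $\rho\le\sqrt{1-a_0^2}$, so $a_0<1$. Fix $y_0\in(0,\rho)$. Choose $a\in(a_0,1)$ so close to $a_0$ that $b:=\sqrt{1-a^2}$ satisfies
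$$
b-y_0>\sqrt{1-a_0^2}-\rho\ge0.\tag{13}
$$

Take $M$ from Lemma B.2. Write $\hat\beta_M=r_n(b\mathbf v-z)$ and $y:=\|z\|$. By (7) and (8), $\|\hat\beta_M-\Delta_M\|/r_n=y+o(1)$. It suffices to show that $y>y_0$ for large $n$.

Suppose that $y\le y_0$. By (7) and (13), for large $n$,
$$
t_1\ge h_n\{a(b-y)-o(1)\}\ge h_na_n\big(\sqrt{1-a_n^2}-x_n\big).
$$
Feasibility gives $W\mu(t_1)\ge x_nG/a_n\ge(\rho-o(1))G/a$. This tends to infinity, so $1\in S$ and $f_1\ge(\rho-o(1))G/a$. Therefore
$$
f^\top t\ge f_1t_1\ge Nr_n^2\{\rho(b-y)-o(1)\}.
$$
On the other hand, (9) gives $X_M^\top f=Nr_n\{z+o(1)\}$, and so
$$
f^\top t=\hat\beta_M^\top X_M^\top f\le Nr_n^2\{y(b-y)+o(1)\}.
$$
Together these yield $(\rho-y)(b-y)\le o(1)$. But the left side is at least $(\rho-y_0)(b-y_0)>0$, a contradiction. ∎

### B.3 Proof of Corollary 3.1

By Theorem 3.1, (1) is equivalent to $\rho_n\to0$.

Suppose that feasible pairs with $x\ge x_0>0$ exist for infinitely many $n$. The maximum of $a(\sqrt{1-a^2}-x_0)$ over $[0,1]$ is below $1/2$, so it is at most $c/2$ for some $c\in(0,1)$. Then (3) gives $\mu(ch_n/2)\ge x_0G/W\gtrsim\sqrt n$ for those $n$.

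Conversely, suppose that $\mu(ch_n/2)\gtrsim\sqrt n$ along a subsequence, for some $c\in(0,1)$. With $a=1/\sqrt2$, the argument of $\mu$ in (3) is $(1-\sqrt2x)h_n/2$. So a sufficiently small fixed $x>0$ is feasible along that subsequence. ∎

### B.4 Proof of Corollary 3.2

Any fixed pair with $0<x<\sqrt{1-a^2}-1/(2\theta a)$ is eventually feasible, because the left side of (3) then exceeds $n^{1/2+c}$ for some $c>0$. Thus $\liminf\rho_n\ge\rho(\theta)$. This settles $\theta=\infty$.

Let $\theta<\infty$, and suppose that feasible pairs $(a_n,x_n)$ converge along a subsequence to $(a,x)$ with $x>0$. By (3),
$$
h_na_n\big(\sqrt{1-a_n^2}-x_n\big)\ge\tfrac12\log n-O(1).
$$
Hence $\theta a(\sqrt{1-a^2}-x)\ge1/2$, and so $x\le\rho(\theta)$.

Finally, $\rho(\theta)>0$ if and only if $2\theta a\sqrt{1-a^2}>1$ for some $a$, that is, if and only if $\theta>1$. ∎

## Appendix C: Proofs of Results in Section 4

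### C.1 Proof of Theorem 4.1

By Appendix B, it is enough to verify (P) with $\mu(t)=e^t-1$. The function (4) is convex, and $\nabla F_M(0)=X_M^\top g$.

Let $\bar X_{\nu,M}$ be the average of $X_i(M)$ over $R_\nu$. Gaussian concentration and a union bound over at most $de^L$ pairs give $\|\bar X_{\nu,M}\|^2\lesssim L/n$. Hence
$$
\|\nabla^2F_M(0)-X_M^\top DX_M\|=\Big\|\sum_\nu\bar X_{\nu,M}\bar X_{\nu,M}^\top\Big\|\lesssim L .
$$

Now let $\|\beta\|\le2r_n$ and $F_M(\beta)\le F_M(0)$. Let $\bar t_\nu$ and $U_\nu$ be the averages of $t_i$ and of $e^{t_i}$ over $R_\nu$. Then $|\bar t_\nu|\lesssim L/n$, and $\log U_\nu\ge\bar t_\nu$ by Jensen's inequality. Since $\sum_\nu\bar t_\nu=w^\top t$,
$$
0\ge F_M(\beta)-F_M(0)=\sum_\nu(\log U_\nu-\bar t_\nu)+g^\top t .
$$
Lemma B.1(iii) gives $|g^\top t|\lesssim L$. Therefore
$$
\sum_\nu|\log U_\nu|\le\sum_\nu(\log U_\nu-\bar t_\nu)+\sum_\nu|\bar t_\nu|\lesssim L .
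$$

Define $w_i':=\sum_{\nu:\,i\in R_\nu}(|R_\nu|U_\nu)^{-1}$. Differentiating (4) gives
$$
\nabla F_M(\beta)=X_M^\top(w'e^t-y)=X_M^\top\{g+(w'-w)+w'\mu(t)\}.
$$
For large $n$ we have $\log U_\nu\ge-1$, so $|U_\nu^{-1}-1|\le2|\log U_\nu|$. By (A4),
$$
\|w'-w\|_\infty\lesssim n^{-1}\sum_\nu|\log U_\nu|\lesssim L/n .
$$
This proves (P).

It remains to treat untied survival data. If $i(\nu)$ is the subject who fails at event $\nu$, then
$$
g=\sum_\nu\big(\mathbf 1_{R_\nu}/|R_\nu|-\mathbf e_{i(\nu)}\big).
$$
The entries of each summand add to zero, and each summand is constant on every later risk set. The summands are therefore orthogonal, and
$$
G^2=\sum_\nu(1-|R_\nu|^{-1})=d-O(1).
$$
By (A4), the entries of $w$ and $g$ are bounded. Hence (A2) holds and $h_n\sim2L/\sqrt d$. ∎

## Appendix D: Proofs of Results in Section 5

### D.1 Proof of Theorem 5.1

In both settings (P) holds with $\mu(t)=e^t-1$. We have $L\asymp\sqrt n\log n=o(G\sqrt{\log p})$, and $\log p\le L/k+\log k=o(L)$. The variables $\langle X^{(j)},g\rangle/G$ are independent standard normals, so the first limit follows from (8).

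*Step 1: a coordinatewise expansion.* Let $t=X_M\hat\beta_M$. By Lemma B.1(ii), the $l$-th largest value of $t_i^2$ is
$$
O\Big(\frac{\log^2n}{l}+\frac Ln\log\frac{en}l\Big).
$$
The second term is $o(1)$ uniformly in $l$, and $\sum_{l\le n}\log^2(en/l)\lesssim n$. Consequently
$$
\|t\|_\infty\lesssim\log n,\qquad\#\{i:|t_i|>1\}\lesssim\log^2n,\qquad\sum_i\min(1,t_i^4)\lesssim\log^2n .
$$
Moreover, the set $J:=\{i:t_i>\frac14\log n\}$ is contained in $S$ and has size $O(1)$.

Consider the vector $(w'-w)+w'\mu(t)-Dt-f_J$. Where $|t_i|\le1$, its entries are $O(t_i^2+L/n)$, so this part has Euclidean norm $O(\log n)$. Each of its other $O(\log^2n)$ entries is $O(n^{1/4})$. We also have $\|X^{(j)}\|\lesssim\sqrt n$ and $\max_{i,j}|X_{ij}|\lesssim\sqrt{\log p}$. Its inner product with any column is therefore
$$
O\big(\sqrt n\log n+n^{1/4}\log^2n\,\sqrt{\log p}\big)=o\big(G\sqrt{\log p}\big).
$$
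By Lemma B.1(i), $X_M^\top Dt=N\hat\beta_M+O(L)$. The score equation for $j\in M$ now reads
$$
N\hat\beta_M(j)=-\langle X^{(j)},g+f_J\rangle+o\big(G\sqrt{\log p}\big).\tag{14}
$$

*Step 2: upper bound.* Put $\phi^*:=\max\{0,(\theta-1/\theta)/2\}$, so that $\sqrt{1+\phi^{*2}}=\chi(\theta)$. We use the notation of (11) and (12), with $\phi=0$ when $f=0$. Computing the larger eigenvalue of a $2\times2$ matrix gives
$$
a\|B_M\|-\phi a^2\le\tfrac12\big(\sqrt{1+\phi^2}-\phi\big)\big(a^2+\|B_M\|^2\big).
$$
If $\phi$ exceeds a fixed positive constant, then $\mu^{-1}(\phi G/W')\ge\frac12\log n-O(1)$. In that case (11) and (12) imply
$$
\sqrt{1+\phi^2}-\phi\ge1/\theta-o(1).
$$
The left side is strictly decreasing in $\phi$, and it equals $1/\theta$ at $\phi=(\theta-1/\theta)/2$. Since the constant is arbitrary,
$$
\|f\|/G\le\phi^*+o(1).\tag{15}
$$
Together with $\|g_J\|=o(G)$, this gives $\|g+f_J\|\le G\{\chi(\theta)+o(1)\}$.

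The vector $g+f_J$ lies in the span of $g$ and $\{\mathbf e_i:i\in J\}$. There are $n^{O(1)}=p^{o(1)}$ possible spans, each nonrandom and of bounded dimension. By Gaussian concentration, the projection of every column on every such span has norm at most $(1+o(1))\sqrt{2\log p}$. With (14), this proves the upper bound.

*Step 3: lower bound.* Let $j^*$ maximize $|\langle X^{(j)},g+\phi^*G\mathbf e_1\rangle|$. This is a maximum over $p$ independent centered normal variables, so it equals
$$
(1+o(1))\,\chi(\theta)\,G\sqrt{2\log p}.
$$
By (14), $|J|=O(1)$ and the bound on $|X_{ij}|$, it suffices to find a model containing $j^*$ in which
$$
f_J=\phi^*G\,\mathbf e_1+o(G).\tag{16}
$$
For $\theta\le1$, (15) shows that any model containing $j^*$ will do.

Let $\theta>1$. Put $a:=(1+\theta^2)^{-1/2}$ and $b:=\theta a$, so that $ab-\phi^*a^2=1/(2\theta)$. Take the model of Lemma B.2 and, if it does not contain $j^*$, replace its first index by $j^*$. Since $\max_j\|Z_j\|\lesssim\sqrt{\log p}=o(\sqrt L)$, the resulting model $M$ still satisfies (7). It is still determined by the $Z_j$, because $g+\phi^*G\mathbf e_1$ lies in the span of $\mathbf e_1$ and $\tilde g$.

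For $i\ne1$, write $X_{ij}=\tilde g_i\langle X^{(j)},\tilde g\rangle+\zeta_{ij}$. The $\zeta_{ij}$ are centered normals with variance at most one. They are independent across $j$, and independent of all the $Z_j$. Conditioning on the $Z_j$ gives
$$
\max_{i\ne1}\|X_i(M)\|\le\|\tilde g\|_\infty\,O(\sqrt L)+\sqrt k+2\sqrt{\log n}=o(\sqrt L).
$$
Thus $t_i=o(\log n)$ and $f_i\le n^{o(1)}$ for $i\ne1$. Since $m=n^{1/4+o(1)}$, we get $\|f-f_1\mathbf e_1\|=o(G)$.

Put $\phi_1:=f_1/G$, which is at most $\phi^*+o(1)$ by (15). By (7), (9) and Lemma B.1(iii),
$$
\hat\beta_M=r_n\{(b-\phi_1a)\mathbf v+o(1)\},
$$
and hence
$$
t_1=\big\{\tfrac12+\theta a^2(\phi^*-\phi_1)+o(1)\big\}\log n .
$$
It follows that $t_1\ge(\frac12-o(1))\log n$, so $J=\{1\}$. On the other hand, $w_1'(e^{t_1}-1)=f_1\lesssim\sqrt n$ forces $t_1\le\frac12\log n+O(1)$. Therefore $\phi_1=\phi^*+o(1)$, which is (16). ∎

### D.2 Proof of Corollary 5.1

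The first limit in Theorem 5.1 gives $\tau_n\sim G\sqrt{2\log p}/N$. All targets are zero, so simultaneous coverage is the event $\max_M\|\hat\beta_M\|_\infty\le c\,\tau_n$. The second limit gives the claim. ∎
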